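\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\Wb}{\mathbf{W}}
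\newcommand{\Vb}{\mathbf{V}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bTheta}{\bm{\Theta}}
\newcommand{\bDelta}{\bm{\Delta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator*{\argmax}{argmax}

\title{A Single-Stage Proof that a Mixture of Experts\\ Learns to Specialize and to Route}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Deng, Wu, Gu and Li (2022) proved that a sparsely gated Mixture-of-Experts (MoE) layer with cubic convolutional experts learns a clustered classification problem: every expert masters one cluster, and the router sends each cluster to its own experts. We give a short, self-contained proof of their theorem for the same algorithm and hyperparameters. Test-time routing depends only on the order of the gate values, so the router is already correct while it is too small to influence training, and no separate router learning stage is needed. One variance computation then replaces all gradients by their population versions, and one monotone potential shows that each expert selects a single feature. The proof also gives a stretched-exponential bound on the test error and works with polylogarithmically many examples.
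\end{abstract}

\section{Introduction}

A sparsely gated MoE layer \citep{shazeer2017,fedus2022} holds many experts and a router that picks one of them, or a few, for each input. The experts start out statistically identical and the router starts out indifferent, so any division of labor must be created by training. \citet{chen2022} showed that gradient descent does create it on a mixture of classification problems. Their main result (Theorem 4.2 there) guarantees zero training error, vanishing test error, specialized experts and correct routing.

The original proof takes four appendices and more than twenty lemmas. In an exploration stage, it follows the inner product of every filter with every signal and every noise patch. In a router learning stage, it repeats this analysis inside a joint induction with the router. That induction needs two Gr\"onwall arguments, one to keep the router away from the label features and one to balance the load among experts with the same specialty. This leads us to ask:
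\begin{center}
\emph{Does the theorem require an analysis of the feedback between the router and the experts?}
\end{center}

We show that it does not. Our contributions are the following.
\begin{itemize}[leftmargin=*,nosep]
\item We prove all four conclusions of the theorem in a single stage (Theorem~\ref{thm:main}). A crude norm bound shows that the router barely affects training. Its final weights are then obtained by summing its gradients.
\item We control the sampling error, the routing noise and all noise patches by one average of tensors (Lemma~\ref{lm:average}). No inner product with a noise patch is followed through time.
\item We replace the tensor power growth lemma by a one-step inequality (Lemma~\ref{lm:potential}).
\end{itemize}
The proof has six lemmas. It uses only elementary probability and no result of \citet{chen2022}.

\medskip\noindent\textbf{Notation.}
We write $[N]=\{1,\dots,N\}$. The norm $\|\cdot\|$ of a vector, matrix or tensor is the Euclidean norm of its entries, and $\|\cdot\|_4$ is their $\ell_4$ norm. The square $\zb^2$, the positive part $\zb_+$ and inequalities between vectors are entrywise. Limits are taken as $d\to\infty$. We write $X=\tO(Y)$ if $\|X\|\le C(\log d)^CY$, where $C$ depends only on the constants in the data model and in the choice of hyperparameters. In particular, $C$ does not depend on the iteration, the example, the stopping time, or the constant $A$ in Theorem~\ref{thm:main}.

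\section{Related Work}

\noindent\textbf{Training Dynamics of MoE.}
The model and the theorem are due to \citet{chen2022}, and we know of no other proof of their theorem. We keep their picture of the mechanism: a gap at initialization decides which feature an expert learns, a coupon-collector argument covers all clusters, and the router gradient points toward the cluster centers. Our bound on near-ties in the routing noise is the argument of their Lemma 5.1. Later work treats other settings, including patch-level routing \citep{chowdhury2023}, clustered single-index regression \citep{kawata2025}, soft routing \citep{liao2025} and linear experts \citep{candocia2026}. The closest in spirit is \citet{kawata2025}, whose four-phase algorithm trains the router by one gradient step from zero while the experts are frozen. There the decoupling is built into the algorithm. Here we prove it for simultaneous training.

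\noindent\textbf{Feature Learning from Small Initialization.}
A network with small outputs is driven by its correlation with the labels; see \citet{kumar2024} for a general treatment. For cubic activations this gives competing recursions $z\leftarrow z+\lambda z^2$. They are usually compared by the tensor power lemma of \citet[Lemma C.19]{allenzhu2020}, which cuts time into geometric epochs. In continuous time the difference of two reciprocals is conserved, a familiar fact used for example by \citet{liao2025}. Our potential is a discrete version of this quantity.

\noindent\textbf{Averages in Hilbert Space.}
Bounding a whole class of functions through the variance of one feature map is a standard device for kernel methods \citep{bartlett2002}. We apply it to a feature map that includes the initial preactivations.

\section{Problem Setting and Preliminaries}\label{sec:setting}

This section restates the setting of \citet{chen2022}.

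\subsection{Data distribution}

There are $K\ge2$ clusters and $P\ge 3$ patches. These numbers may be constants or, more generally, $\tO(1)$. The \emph{signals} $\vb_1,\dots,\vb_K,\cb_1,\dots,\cb_K\in\RR^d$ are orthonormal.

\begin{definition}\label{def:data}
To sample $(\xb,y)\sim\cD$, draw independently a uniform pair $k\ne k'$ in $[K]$, uniform signs $y,\epsilon$, and amplitudes $\alpha\sim\cD_\alpha$, $\beta\sim\cD_\beta$, $\gamma\sim\cD_\gamma$. The amplitudes lie in $[C_1,C_2]$ for constants $0<C_1\le C_2$. The input $\xb=(\xb^{(1)},\dots,\xb^{(P)})$ consists, in any order, of
\begin{itemize}[leftmargin=*,nosep]
\item the feature signal $y\alpha\vb_k$, the cluster-center signal $\beta\cb_k$ and the feature noise $\epsilon\gamma\vb_{k'}$;
\item $P-3$ independent Gaussian patches with law $\cN(0,(\sigma_p^2/d)\mathbf I_d)$, where $\sigma_p>0$ is a constant.
\end{itemize}
The set of examples with cluster index $k$ is denoted by $\Omega_k$.
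\end{definition}

\subsection{Structure of the MoE layer}

There are $M$ experts with weights $\Wb_m=[\wb_{m,1},\dots,\wb_{m,J}]\in\RR^{d\times J}$, and a router with weights $\bTheta=[\btheta_1,\dots,\btheta_M]$. Put $\bar\xb=\sum_p\xb^{(p)}$ and
\[
f_m(\xb)=\sum_{j\in[J]}\sum_{p\in[P]}\la\wb_{m,j},\xb^{(p)}\ra^3,\qquad
h_m(\xb)=\la\btheta_m,\bar\xb\ra,\qquad
\pi_m(\xb)=\frac{e^{h_m(\xb)}}{\sum_{m'}e^{h_{m'}(\xb)}}.
\]
The layer routes $\xb$ to $m=\argmax_{m'}h_{m'}(\xb)$, breaking ties by a fixed rule, and outputs $F(\xb)=\pi_m(\xb)f_m(\xb)$. A superscript $(t)$ on a weight or a function refers to iteration $t$.

\subsection{Training Algorithm}

The training set consists of $n$ independent examples $(\xb_i,y_i)\sim\cD$. Initially $\bTheta^{(0)}=0$, and the entries of $\Wb^{(0)}$ are independent $\cN(0,\sigma_0^2)$. Iteration $t$ draws independent $r_{m,i}^{(t)}\sim\mathrm{Unif}[0,1]$ and assigns example $i$ to $m_{i,t}=\argmax_m\{h_m^{(t)}(\xb_i)+r_{m,i}^{(t)}\}$. With these assignments held fixed, the loss is
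\[
\cL^{(t)}=\frac1n\sum_{i=1}^n\ell\big(y_i\pi_{m_{i,t}}(\xb_i)f_{m_{i,t}}(\xb_i)\big),\qquad \ell(z)=\log(1+e^{-z}).
\]
Both updates use its gradient at $(\bTheta^{(t)},\Wb^{(t)})$:
\[
\Wb_m^{(t+1)}=\Wb_m^{(t)}-\eta\,\frac{\nabla_{\Wb_m}\cL^{(t)}}{\|\nabla_{\Wb_m}\cL^{(t)}\|},\qquad
\btheta_m^{(t+1)}=\btheta_m^{(t)}-\eta_r\nabla_{\btheta_m}\cL^{(t)},
\]
where $0/0=0$. The algorithm returns $(\bTheta^{(T)},\Wb^{(T)})$.

\section{Main Results}

\begin{theorem}[Theorem 4.2 of \citealp{chen2022}, with explicit rates]\label{thm:main}
Let $n=\Omega(d)$, $M=\Theta(K\log K\log\log d)$, $J=\Theta(\log M\log\log d)$, $\sigma_0\in[d^{-1/3},d^{-0.01}]$, $0<\eta=\tO(\sigma_0)$ and $\eta_r=\Theta(M^2)\eta$. Let $A$ be a sufficiently large constant, and let $T$ be any integer with
\begin{equation}\label{eq:window}
\sigma_0(\log d)^A\le\eta T\le(\log d)^{-A},
\end{equation}
so that $T=\tO(\eta^{-1})$. Put $\tau=\eta T$, $\delta=\max\{\tau,\sigma_0/\tau\}$ and $\nu=\exp(-\delta^{-1/3})=o(1)$. With probability $1-o(1)$, there is a partition of $[M]$ into nonempty sets $\cM_1,\dots,\cM_K$ such that:
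\begin{itemize}[leftmargin=*,nosep]
\item (Experts) $\PP\big(yf_m^{(T)}(\xb)\le0\mid\Omega_k\big)\le\nu$ for all $k\in[K]$ and $m\in\cM_k$.
\item (Router) For each $k$, a fresh example from $\Omega_k$ is routed into $\cM_k$ with probability at least $1-\nu$.
\item (Test error) $\PP\big(yF^{(T)}(\xb)\le0\big)\le\nu$.
\end{itemize}
Outside a further event of probability at most $n\nu$, we also have:
\begin{itemize}[leftmargin=*,nosep]
\item (Training error) $y_iF^{(T)}(\xb_i)>0$ for all $i\in[n]$.
\end{itemize}
In particular, $T=\lceil\sigma_0^{1/2}/\eta\rceil$ gives $\delta\le2d^{-0.005}$. For this $T$, all four conclusions hold with probability $1-o(1)$ whenever $n\le\exp(d^{0.001})$.
\end{theorem}

\begin{remark}[Stopping time]
The original theorem asserts that a good model is reached within $\tO(\eta^{-1})$ iterations, so any one $T$ in \eqref{eq:window} proves it. The window includes times of order $\eta^{-1}$ up to logarithmic factors. It also includes the end of the exploration stage of \citet{chen2022}. Their proof stops at $\lfloor M^{-2}/\eta\rfloor$, a polylogarithmic factor beyond our window, and we make no claim about that particular iterate.
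\end{remark}

\begin{remark}[Sample size]\label{rm:n}
The original statement displays no upper bound on $n$, but its proof absorbs $\log n$ into $\tO(1)$ (Lemmas D.2 and D.5 there). Theorem~\ref{thm:main} covers that whole range, and only the training error needs an upper bound. Appendix~\ref{app:n} shows that zero training error is false without some such bound. In the other direction, we use $n=\Omega(d)$ only to get $n^{-1/2}=O(\delta)$. If $n^{-1/2}$ is added to the maximum defining $\delta$, the same proof works for all $n\ge(\log d)^{2A}$.
\end{remark}

\section{Overview of Key Techniques}\label{sec:overview}

The theorem will follow from two explicit formulas for the weights. Under its hypotheses, the next two lemmas hold together with probability $1-o(1)$.

\begin{lemma}[Experts]\label{lm:experts}
There are indices $(k_m,j_m)\in[K]\times[J]$ such that every set $\cM_k=\{m:k_m=k\}$ is nonempty and
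\[
\Wb_m^{(t)}=\Wb_m^{(0)}+\eta t\,\vb_{k_m}\eb_{j_m}^\top+\tO(\delta\tau)\qquad\text{for all }m\in[M],\ t\le T,
\]
where $\eb_1,\dots,\eb_J$ is the standard basis of $\RR^J$.
\end{lemma}

\begin{lemma}[Router]\label{lm:router}
There are $\mu>0$ and $\bar\btheta\in\RR^d$ such that $\btheta_m^{(T)}=\bar\btheta+\mu\big(\cb_{k_m}+\tO(\delta)\big)$ for all $m\in[M]$.
\end{lemma}

\noindent\textbf{Main Difficulty 1: Feedback.}
The router decides which data an expert sees, and the experts decide where the router moves.

\noindent\textbf{Key Technique 1: A Small Router Suffices.}
Normalized steps keep the expert outputs of order $\tau^3$, so the router weights are $\tO(\tau^4)$. During training the gate values compete with noise of order one, and routing stays almost uniform. At test time there is no noise, and the choice of expert depends on neither $\bar\btheta$ nor the size of $\mu$.

\medskip\noindent\textbf{Main Difficulty 2: Dependence on the Sample.}
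The weights depend on every noise patch in the training set. A bound over a ball around the origin would be too weak, because the initial filters have norm about $\sigma_0\sqrt d$.

\noindent\textbf{Key Technique 2: Lifting the Input.}
We move the initial weights into the input. Define
\[
\bphi(\xb)=\Big(1,\ \big(\xb^{(p)}\big)_{p},\ \big(\sigma_0^{-1}\la\wb_{m,j}^{(0)},\xb^{(p)}\ra\big)_{m,j,p}\Big),\qquad
R(\xb)=\|\bphi(\xb)\|\ge1,\qquad \rho_t=\sigma_0+\eta t.
\]
Since $\|\wb_{m,j}^{(t)}-\wb_{m,j}^{(0)}\|\le\eta t$,
\begin{equation}\label{eq:linear}
\la\wb_{m,j}^{(t)},\xb^{(p)}\ra\ \text{ is a linear functional of $\bphi(\xb)$ of norm at most $\rho_t$.}
\end{equation}
The gradients can therefore be read off from weighted averages of $y_i\bphi(\xb_i)^{\otimes4}$. The moments of $R$ are $\tO(1)$, so a variance computation controls these averages.

\medskip\noindent\textbf{Main Difficulty 3: Competing Features.}
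Put $N=KJ$ and $\Vb=[\vb_1,\dots,\vb_K]$, and regard $\zb=\Vb^\top\Wb_m$ as a vector in $\RR^N$. Up to small errors, a training step acts on $\zb$ by
\[
\Gamma(\zb)=\zb+\lambda(\zb)\zb^2,\qquad\lambda(\zb)=\eta/\|\zb^2\|=\eta/\|\zb\|_4^2.
\]
Every coordinate increases, and we must show that only one becomes large.

\noindent\textbf{Key Technique 3: A Monotone Potential.}
Given a distinguished index $l^*$, let $a=a(\zb)=z_{l^*}$ and $b=b(\zb)=\max_{l\ne l^*}(z_l)_+$. Define
\[
\Phi(\zb)=\frac{b\,(a+\eta)}{a-b}\quad\text{if }a>b,\qquad\Phi(\zb)=\infty\quad\text{otherwise}.
\]
We always have $b\le\Phi$, so a bound on $\Phi$ bounds every competitor of $l^*$.

\begin{lemma}[Potential]\label{lm:potential}
If $\Phi(\zb)<\infty$ and $\lambda(\zb)\zb\ge-1$, then $\Phi(\Gamma(\zb))\le\Phi(\zb)$.
\end{lemma}

A large first step can throw a negative coordinate into the lead, but later steps cannot. We therefore take $l^*=(k_m,j_m)$ to be the leader after one application of $\Gamma$. This lets us allow every $\eta=\tO(\sigma_0)$, including $\eta\gg\sigma_0$.

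\medskip\noindent\textbf{Road Map:}
Appendix~\ref{app:init} collects the properties of the initialization. Appendix~\ref{app:main} approximates the gradients, proves Lemmas~\ref{lm:potential}, \ref{lm:experts} and \ref{lm:router} in that order, and deduces the theorem.

\section{Conclusion and Future Work}

Specialization and correct routing both appear while training-time routing is still almost uniform, and this is enough for the theorem of \citet{chen2022}. Like the original proof, ours stops while the gate values are $o(1)$. It would be interesting to find an equally short analysis of the later regime, where the gates overcome the routing noise and experts with the same specialty compete for data.

\appendix

\section{Initialization of the Model}\label{app:init}

In Appendices~\ref{app:init} and \ref{app:main} we assume the hypotheses of Theorem~\ref{thm:main} and take $d$ large. Since $\delta^2\ge\sigma_0$, they give
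\[
\sigma_0\le\delta\tau,\qquad\rho_t\le2\tau\le2\delta\ \ (t\le T),\qquad d^{-1/6}\le\delta\le(\log d)^{-A},\qquad n^{-1/2}=O(\delta).
\]
Also $M,J,N=\tO(1)$. For fixed $c>0$, a quantity $\tO(\delta^c)$ tends to zero once $A$ is large enough. We use this for finitely many such bounds, and it is the only requirement on $A$.

\begin{lemma}\label{lm:init}
Let $(k_m,j_m)$ index the largest coordinate of $\Gamma(\Vb^\top\Wb_m^{(0)})$. With probability $1-o(1)$, every set $\cM_k=\{m:k_m=k\}$ is nonempty, and the following hold for every $m$, with $\zb=\Vb^\top\Wb_m^{(0)}$ and $l^*=(k_m,j_m)$.
\begin{enumerate}[label=(\alph*),nosep]
\item $\|\wb_{m,j}^{(0)}\|\le\sigma_0\sqrt d\log d$ and $|\la\wb_{m,j}^{(0)},\mathbf s\ra|\le\sigma_0\log d$ for all $j$ and all signals $\mathbf s$.
\item $\|\zb_+\|_4\ge\max\{\sigma_0,\frac34\|\zb\|_4\}$.
\item $\Phi(\Gamma(\zb))=\tO(\sigma_0)$.
\end{enumerate}
\end{lemma}

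\begin{proof}
(a) Extend the signals to an orthonormal basis. By the Gaussian tail bound, with probability $1-o(1)$ all $dMJ$ coordinates of the filters in this basis have absolute value at most $\sigma_0\log d$.

(b) The vector $\gb=\zb/\sigma_0$ is standard Gaussian in $\RR^N$. The variables $(g_l)_+^4-g_l^4/3-1/4$ are i.i.d.\ with mean $1/4$. By Markov's inequality for the fourth central moment, their sum is negative with probability $O(N^{-2})$. Otherwise $\|\gb_+\|_4^4\ge\|\gb\|_4^4/3+N/4$, which implies (b) because $(3/4)^4<1/3$. A union bound over $m$ is affordable, since $M=O(N)$ and $N\to\infty$.

(c) The radius $\chi=\|\gb\|$ is independent of the direction of $\gb$, and its density is bounded by an absolute constant. For $l\ne l'$, homogeneity gives
\[
\Gamma(\zb)_l-\Gamma(\zb)_{l'}=(z_l-z_{l'})\big(1+\lambda(\zb)(z_l+z_{l'})\big)=\sigma_0(g_l-g_{l'})\,\frac{\chi+c}{\chi},
\]
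where $c$ is a function of the direction. Each of $|g_l-g_{l'}|$ and $|\chi+c|$ is below a given $\omega>0$ with probability $O(\omega)$. Take $\omega=1/(MN^2\log d)$ and a union bound over $m,l,l'$. As $\chi=\tO(1)$ by (a), any two coordinates of $\Gamma(\zb)$ then differ by at least $\sigma_0/\tO(1)$. The largest coordinate is at least $\sigma_0/N$ by (b), and at most $\sigma_0\log d+\eta$ by (a). Thus at $\Gamma(\zb)$ we have $a-b\ge\sigma_0/\tO(1)$ and $a,b,\eta=\tO(\sigma_0)$, which gives (c).

Letting $\omega\to0$ shows that $(k_m,j_m)$ is almost surely unique. Since $\Gamma$ commutes with permutations of the coordinates, the $k_m$ are independent and uniform on $[K]$. Hence some $\cM_k$ is empty with probability at most $Ke^{-M/K}=o(1)$.
\end{proof}

From now on we fix an initialization with these properties, so $\bphi$ is a fixed map. Call an example \emph{typical} if $R(\xb)\le\delta^{-1/4}$ and $|\la\bxi,\mathbf s\ra|\le\delta$ for each of its Gaussian patches $\bxi$ and each signal $\mathbf s$.

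\begin{lemma}\label{lm:typical}
We have $\EE R^8=\tO(1)$. Conditionally on any cluster, an example is typical with probability at least $1-\nu$.
\end{lemma}

\begin{proof}
Condition on the cluster. Let $\gb$ be the part of $\bphi(\xb)$ that comes from the Gaussian patches. It is a centered Gaussian vector. By Lemma~\ref{lm:init}(a), there is $B=\tO(1)$ with $\EE\|\gb\|^2\le B/4$ and $R^2-\|\gb\|^2\le B/4$. After diagonalizing the covariance, $\|\gb\|^2/B$ is a nonnegative combination of squares of standard normals with total weight at most $1/4$. Jensen's inequality gives $\EE e^{\|\gb\|^2/B}\le\sqrt2$, so $\EE e^{R^2/B}\le2$. The moment bound follows. Since $d\delta^2\ge\delta^{-4}$, an example is atypical with probability at most
\[
2\exp(-\delta^{-1/2}/B)+4KP\exp\big(-\delta^{-4}/(2\sigma_p^2)\big)\le\nu.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

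\subsection{Gradient Approximation}

Write $\bphi_i=\bphi(\xb_i)$ and $R_i=R(\xb_i)$. The weight of example $i$ in the gradient of expert $m$ is
\[
q_{i,m}^{(t)}=-\ell'\big(y_i\pi_m^{(t)}(\xb_i)f_m^{(t)}(\xb_i)\big)\,\pi_m^{(t)}(\xb_i)\,\ind(m_{i,t}=m)\in[0,1].
\]
By the chain rule,
\begin{align}
-\nabla_{\wb_{m,j}}\cL^{(t)}&=\frac3n\sum_{i,p}q_{i,m}^{(t)}\,y_i\la\wb_{m,j}^{(t)},\xb_i^{(p)}\ra^2\xb_i^{(p)},\label{eq:gradw}\\
-\nabla_{\btheta_m}\cL^{(t)}&=\frac1n\sum_iq_{i,m}^{(t)}\,y_if_m^{(t)}(\xb_i)\bar\xb_i-\frac1n\sum_{i,m'}\pi_m^{(t)}(\xb_i)\,q_{i,m'}^{(t)}\,y_if_{m'}^{(t)}(\xb_i)\bar\xb_i.\label{eq:gradtheta}
\end{align}
Define
\[
\zeta_t=\max_m\bigg\|\frac1n\sum_iq_{i,m}^{(t)}\,y_i\bphi_i^{\otimes4}-\frac{\EE[y\bphi^{\otimes4}]}{2M^2}\bigg\|.
\]
Let $G(\xb)$ be a product of four linear functionals of $\bphi(\xb)$ with norms at most $L_1,\dots,L_4$. The Cauchy--Schwarz inequality gives
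\begin{equation}\label{eq:transfer}
\bigg|\frac1n\sum_iq_{i,m}^{(t)}\,y_iG(\xb_i)-\frac{\EE[yG(\xb)]}{2M^2}\bigg|\le L_1L_2L_3L_4\,\zeta_t.
\end{equation}
This inequality is deterministic, so $G$ may depend on the training trajectory. The expectation is over a fresh example, with $G$ held fixed.

\begin{lemma}\label{lm:average}
With probability $1-o(1)$ we have $\frac1n\sum_iR_i^5=\tO(1)$ and, for all $i$, $m$ and $t\le T$,
\[
|\pi_m^{(t)}(\xb_i)-1/M|\le\delta R_i,\qquad\sum_{s<t}\eta\zeta_s=\tO(\delta\rho_t).
\]
\end{lemma}

\begin{proof}
By Markov's inequality, $\frac1n\sum_iR_i^5\le\EE[R^5]\log d=\tO(1)$ with probability $1-o(1)$. Suppose this holds. By \eqref{eq:linear}, $f_m^{(t)}(\xb_i)=\tO(\tau^3R_i^3)$. Then \eqref{eq:gradtheta} gives $\btheta_m^{(t)}=\tO(\eta_rT\tau^3)=\tO(\tau^4)$. Since $\tau\le\delta$, it follows that
\[
|f_m^{(t)}(\xb_i)|\le\delta R_i^3,\qquad|h_m^{(t)}(\xb_i)|\le\delta R_i.
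\]
Each softmax coordinate is $1$-Lipschitz for the maximum norm, which gives the bound on $\pi_m^{(t)}$.

Let $\hat m_{i,t}=\argmax_mr_{m,i}^{(t)}$ be the expert chosen by the noise alone. Let $I_{i,t}$ be the indicator that two of $r_{1,i}^{(t)},\dots,r_{M,i}^{(t)}$ are within $2\delta R_i$ of each other. Then $m_{i,t}=\hat m_{i,t}$ unless $I_{i,t}=1$. As $\ell'$ is $1$-Lipschitz and $\ell'(0)=-1/2$,
\[
\Big|q_{i,m}^{(t)}-\frac{\ind(\hat m_{i,t}=m)}{2M}\Big|\le2\delta R_i^3+I_{i,t}.
\]
Hence $\zeta_t\le\hat\zeta_t$, where
\[
\hat\zeta_t=\sum_m\bigg\|\frac1n\sum_i\ind(\hat m_{i,t}=m)\,y_i\bphi_i^{\otimes4}-\frac{\EE[y\bphi^{\otimes4}]}M\bigg\|+\frac1n\sum_i(2\delta R_i^3+I_{i,t})R_i^4.
\]

The variable $\hat\zeta_t$ does not involve the trajectory, and we bound its unconditional mean. Each norm contains a centered average of $n$ i.i.d.\ tensors, so its expected square is at most $\EE[R^8]/n$. A union bound over pairs of experts gives $\EE[I_{i,t}\mid\xb_i]\le2M^2\delta R_i$. Therefore
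\[
\EE\hat\zeta_t\le M\sqrt{\EE[R^8]/n}+2\delta\,\EE R^7+2M^2\delta\,\EE R^5=\tO(\delta).
\]
Moreover $\sum_{s<T}\eta/\rho_{s+1}\le\log(\rho_T/\sigma_0)\le\log d$. By Markov's inequality again, $\sum_{s<T}\eta\hat\zeta_s/\rho_{s+1}=\tO(\delta)$ with probability $1-o(1)$. Since $\rho_{s+1}\le\rho_t$ for $s<t$, this proves the last claim for all $t\le T$ at once.
\end{proof}

We work on the event of Lemma~\ref{lm:average} from here on. The rest of the analysis of training is deterministic.

\subsection{Expert Learning}

\begin{proof}[Proof of Lemma~\ref{lm:potential}]
Write $\lambda=\lambda(\zb)$, and let $a',b'$ be the values of $a,b$ at $\Gamma(\zb)$. The map $z\mapsto z+\lambda z^2$ is increasing on $[0,\infty)$ and nonpositive on $[-1/\lambda,0]$. Hence
\[
a'=a(1+\lambda a),\qquad b'=b(1+\lambda b),\qquad a'-b'=(a-b)(1+\lambda a+\lambda b)>0.
\]
From $\eta\ge\lambda a^2\ge\lambda ab$ we get
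\[
\frac{a'+\eta}{a+\eta}=1+\frac{\lambda a^2}{a+\eta}\le1+\frac{\lambda a}{1+\lambda b}=\frac{1+\lambda a+\lambda b}{1+\lambda b}.
\]
Substituting these relations into $\Phi(\Gamma(\zb))=b'(a'+\eta)/(a'-b')$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:experts}]
Take the indices from Lemma~\ref{lm:init} and fix $m$. Put $l^*=(k_m,j_m)$, $\zb_t=\Vb^\top\Wb_m^{(t)}$ and $\lambda_t=\lambda(\zb_t)$.

\smallskip\noindent\textbf{The update.}
Every patch other than the feature signal is independent of $y$. Hence, for any $\wb\in\RR^d$,
\[
\EE\Big[y\sum_p\la\wb,\xb^{(p)}\ra^2\xb^{(p)}\Big]=\frac{\EE[\alpha^3]}K\sum_k\la\wb,\vb_k\ra^2\vb_k.
\]
For a unit vector $\eb$, apply \eqref{eq:transfer} to $G=\la\wb_{m,j}^{(t)},\xb^{(p)}\ra^2\cdot\la\eb,\xb^{(p)}\ra\cdot1$, whose factors have norms at most $\rho_t,\rho_t,1,1$. Then \eqref{eq:gradw} becomes
\[
-\nabla_{\Wb_m}\cL^{(t)}=\frac{3\EE[\alpha^3]}{2KM^2}\Big(\Vb\zb_t^2+\tO(\rho_t^2\zeta_t)\Big).
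\]
We normalize, using $\big\|X/\|X\|-Y/\|Y\|\big\|\le2\|X-Y\|/\|Y\|$. As long as $\zb_t\ne0$, this gives
\begin{equation}\label{eq:update}
\Wb_m^{(t+1)}=\Wb_m^{(t)}+\lambda_t\Vb\zb_t^2+\bDelta_t,\qquad\bDelta_t=\tO\big(\eta\zeta_t\,\rho_t^2/\|\zb_t\|_4^2\big).
\end{equation}
Let $\ub_t=\zb_0+\sum_{s<t}\lambda_s\zb_s^2$ and $D_t=\sum_{s<t}\|\bDelta_s\|$, so that
\begin{equation}\label{eq:track}
\big\|\Wb_m^{(t)}-\Wb_m^{(0)}-\Vb(\ub_t-\zb_0)\big\|\le D_t.
\end{equation}
Thus $\zb_t$ lies in the closed ball $\cB_t$ of radius $D_t$ around $\ub_t$. For $t\ge1$ so does $\Gamma(\zb_{t-1})$, because $\Gamma(\zb_{t-1})-\ub_t=\zb_{t-1}-\ub_{t-1}$.

\smallskip\noindent\textbf{The accumulated error is small.}
Each increment of $\ub_t$ is nonnegative and has norm $\eta$. Consequently,
\begin{equation}\label{eq:mass}
\text{the entries of $\ub_t-\zb_0$ lie in $[0,\eta t]$ and sum to at least $\eta t$.}
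\end{equation}
Let $U=\|(\ub_t)_+\|_4$. By \eqref{eq:mass} and Lemma~\ref{lm:init}(b), $U\ge\max\{\sigma_0,\frac34\|\zb_0\|_4\}$ and $\eta t\le N(U+\|\zb_0\|_4)$. Together these give $\rho_t\le4NU$. So if $D_t\le\rho_t/(16N)$, then $D_t\le U/4$ and
\begin{equation}\label{eq:lower}
\|\zb_+\|_4\ge\frac34U\ge\max\Big\{\frac9{16}\|\zb_0\|_4,\ \frac{\rho_t}{6N}\Big\}\qquad\text{for all }\zb\in\cB_t.
\end{equation}
We now use induction, starting from $D_0=0$. If \eqref{eq:lower} holds at all times $s<t$, then $\rho_s/\|\zb_s\|_4\le6N$ at those times. So \eqref{eq:update} and Lemma~\ref{lm:average} give
\begin{equation}\label{eq:D}
D_t=\tO\Big(\sum_{s<t}\eta\zeta_s\Big)=\tO(\delta\rho_t),
\end{equation}
with a hidden factor that does not depend on $t$. This is at most $\rho_t/(16N)$. Therefore \eqref{eq:lower} and \eqref{eq:D} hold for all $t\le T$, and in particular $\zb_t\ne0$.

\smallskip\noindent\textbf{Only one coordinate grows.}
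We first check the sign condition of Lemma~\ref{lm:potential}. For $t\ge1$ we have $\ub_t\ge\ub_1=\zb_0+\lambda_0\zb_0^2\ge-1/(4\lambda_0)$. By \eqref{eq:lower} and \eqref{eq:D}, $\lambda_t\le(16/9)^2\lambda_0$ and $\lambda_tD_t=\tO(\delta\eta/\rho_t)=\tO(\delta)$. Hence
\begin{equation}\label{eq:sign}
\lambda_t\zb_t\ge-\frac{64}{81}-\lambda_tD_t\ge-1\qquad(1\le t\le T).
\end{equation}

Next we bound the effect of the errors on $\Phi$. Let $\Phi_0=\Phi(\Gamma(\zb_0))$, which is $\tO(\sigma_0)$ by Lemma~\ref{lm:init}(c). Suppose that $\zb\in\cB_t$ and $\Phi(\zb)\le\Phi_0+\rho_t$. Then $a$ is the largest entry of $\zb$, so $a\ge\rho_t/(6N^2)$ by \eqref{eq:lower}, and
\[
\frac{a+\eta}{a-b}=1+\frac{\eta+\Phi(\zb)}a=\tO(1).
\]
By \eqref{eq:D} this implies $a-b\ge8D_t$. Since $a$ and $b$ are $1$-Lipschitz functions of $\zb$, the displayed ratio is at most four times as large anywhere in $\cB_t$. Its square bounds the absolute values of both partial derivatives
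\[
\partial_a\Phi=-\frac{b(b+\eta)}{(a-b)^2},\qquad\partial_b\Phi=\frac{a(a+\eta)}{(a-b)^2}.
\]
So there is $L=\tO(1)$, independent of $t$, such that $\Phi$ is $L$-Lipschitz on $\cB_t$ whenever $\Phi\le\Phi_0+\rho_t$ at some point of $\cB_t$. By \eqref{eq:D}, $LD_t\le\rho_t$.

We claim that $\Phi(\zb_t)\le\Phi_0+LD_t$ for $1\le t\le T$. Indeed,
\[
\Phi(\Gamma(\zb_{t-1}))\le\Phi_0+LD_{t-1}\le\Phi_0+\rho_t.
\]
For $t=1$ this holds by definition. For $t\ge2$ it follows from the claim at time $t-1$, \eqref{eq:sign} and Lemma~\ref{lm:potential}. The points $\Gamma(\zb_{t-1})$ and $\zb_t$ lie in $\cB_t$ at distance at most $\|\bDelta_{t-1}\|$, so the Lipschitz bound gives the claim at time $t$.

It follows that $b(\zb_t)\le\Phi(\zb_t)=\tO(\sigma_0+\delta\rho_t)=\tO(\delta\tau)$. Since $\zb_0$ and $D_t$ are also $\tO(\delta\tau)$, every entry of the nonnegative vector $\ub_t-\zb_0$ other than $l^*$ is $\tO(\delta\tau)$. By \eqref{eq:mass}, the entry $l^*$ is $\eta t+\tO(\delta\tau)$. Now \eqref{eq:track} gives the lemma.
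\end{proof}

Let $\psi_k(\xb)=\sum_p\la\vb_k,\xb^{(p)}\ra^3$. We have $|\la\wb_{m,j}^{(0)},\xb^{(p)}\ra|\le\sigma_0R(\xb)\le\delta\tau R(\xb)$, so Lemma~\ref{lm:experts} gives
\[
\la\wb_{m,j}^{(t)},\xb^{(p)}\ra=\ind(j=j_m)\,\eta t\,\la\vb_{k_m},\xb^{(p)}\ra+\tO\big(\delta\tau R(\xb)\big).
\]
Cubing and summing, we obtain for every input $\xb$ and all $t\le T$
\begin{equation}\label{eq:f}
f_m^{(t)}(\xb)=(\eta t)^3\psi_{k_m}(\xb)+\tO\big(\delta\tau^3R(\xb)^3\big).
\end{equation}

\subsection{Router Learning}

\begin{proof}[Proof of Lemma~\ref{lm:router}]
Negating $y$, $\epsilon$ and all Gaussian patches preserves $\cD$. This operation fixes $y\psi_k(\xb)$ and negates every patch except the cluster-center signal. So in $\EE[y\psi_k(\xb)\bar\xb]$ we may replace $\bar\xb$ by that patch. Within $\psi_k$ only the feature signal depends on $y$, and it contributes $\alpha^3$ to $y\psi_k$ on $\Omega_k$ and zero elsewhere. Hence
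\[
\EE[y\psi_k(\xb)\bar\xb]=\frac{\EE[\alpha^3]\,\EE[\beta]}K\,\cb_k.
\]
For a unit vector $\eb$, apply \eqref{eq:transfer} to $G=\la\wb_{m,j}^{(t)},\xb^{(p)}\ra^3\la\eb,\bar\xb\ra$, and then use \eqref{eq:f}. The first term of \eqref{eq:gradtheta} equals
\[
\frac{\EE[yf_m^{(t)}(\xb)\bar\xb]}{2M^2}+\tO(\tau^3\zeta_t)=\kappa(\eta t)^3\cb_{k_m}+\tO\big(\tau^3(\delta+\zeta_t)\big),\qquad\kappa=\frac{\EE[\alpha^3]\,\EE[\beta]}{2KM^2}.
\]
In the second term, replace $\pi_m^{(t)}(\xb_i)$ by $1/M$. The result does not depend on $m$, and by Lemma~\ref{lm:average} the error is $\tO(\delta\tau^3\cdot\frac1n\sum_iR_i^5)=\tO(\delta\tau^3)$. Summing the updates and using $\sum_{t<T}\eta\zeta_t=\tO(\delta\tau)$, we get
\[
\btheta_m^{(T)}=\bar\btheta+\mu\,\cb_{k_m}+\tO(\delta\tau^4),\qquad\mu=\kappa\,\eta_r\sum_{t<T}(\eta t)^3,
\]
where $\bar\btheta$ does not depend on $m$. Finally $T\ge\sigma_0/(\delta\eta)\ge2$, so $\mu=\Theta(\tau^4/K)$ and the error is $\mu\cdot\tO(\delta)$.
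\end{proof}

\subsection{Generalization Results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The events of Lemmas~\ref{lm:init} and \ref{lm:average} hold together with probability $1-o(1)$. On these events, let $(\xb,y)\in\Omega_k$ be any typical example, whether or not it is in the training set. Its feature noise is orthogonal to $\vb_k$, so $y\psi_k(\xb)=\alpha^3+\tO(\delta^3)$. By \eqref{eq:f}, every $m\in\cM_k$ satisfies
\[
yf_m^{(T)}(\xb)=\tau^3\big(\alpha^3+\tO(\delta^{1/4})\big)>0.
\]
By Lemma~\ref{lm:router} and $\|\bar\xb\|\le P\delta^{-1/4}$, every $m\in[M]$ satisfies
\[
h_m^{(T)}(\xb)=\la\bar\btheta,\bar\xb\ra+\mu\big(\beta\,\ind(m\in\cM_k)+\tO(\delta^{3/4})\big).
\]
Since $\cM_k$ is nonempty and $\beta\ge C_1$, the largest gate value is attained only in $\cM_k$. So the example is routed into $\cM_k$, and $yF^{(T)}(\xb)>0$ because softmax values are positive.

By Lemma~\ref{lm:typical}, a fresh example from any cluster is typical with probability at least $1-\nu$. This gives the first three conclusions. All training examples are typical with probability at least $1-n\nu$, which gives the fourth.
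\end{proof}

\section{Necessity of an Upper Bound on the Sample Size}\label{app:n}

This appendix supports Remark~\ref{rm:n} and is not used in the proof. Fix $d,K,M,J$ and $P\ge4$. We show that, with probability tending to one as $n\to\infty$, no choice of weights has zero training error.

Consider the linear forms $\la\btheta_m-\btheta_{m'},\cdot\ra$ and the cubic forms $\sum_j\la\wb_{m,j},\cdot\ra^3$ on $\RR^d$. The signs of their sums over the patches determine the sign of $F(\xb)$. Discard the forms that vanish identically, and scale the others to have unit coefficient norm. Their product is a nonzero polynomial of degree at most $Q=M^2+3M$, so it is nonzero at some point $\gb$ of the grid $\{0,\dots,Q\}^d$. By compactness, $\gb$ can be chosen so that every remaining form has absolute value at least $c$ there, where $c>0$ does not depend on the weights.

Hence there is a large $r$, also independent of the weights, for which $F$ has constant sign on the following set of inputs: one patch is within distance $1$ of $r\gb$, and all other patches have norm at most $C_2$. For each grid point and each label, such inputs have positive probability. With probability tending to one, the sample therefore contains them with both labels for every grid point. Every choice of weights then makes a training error.

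\end{document}
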